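# Exact evaluation of the bivariate two-sample Kolmogorov–Smirnov statistic in O(N log N) time by halving coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the bivariate two-sample Kolmogorov–Smirnov statistic of $N$ points can be evaluated exactly in $O(N\log N)$ time and $O(N)$ memory, with arithmetic and comparisons at unit cost. Ties and arbitrary real weights are allowed. The proof replaces the usual search tree by one telescoping identity, which halves the range of the first coordinate. Repeating this step leaves a univariate problem.

## 1 Introduction

### 1.1 Background

Zawistowski [1] showed that the bivariate two-sample statistic can be evaluated in $O(N\log N)$ time and $O(N)$ memory. His algorithm sweeps one coordinate and keeps the extrema of the prefix sums along the other in a binary search tree.

The simplest earlier proof we know is the same sweep with the data stored in the leaves. Each node holds a total $s$ and a largest prefix sum $m$, obtained from its children by $s=s_L+s_R$ and $m=\max(m_L,s_L+m_R)$. Such trees were used for rectangles by Dobkin, Gunopulos and Maass [2] and Cortés et al. [3]; see [4] for this two-field form. Related box problems have divide-and-conquer solutions that compress the data between recursive calls [5, 6]. For near-linear approximation algorithms for the statistic, see [7].

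The tree proof builds a balanced tree, proves an invariant for its nodes, restores the invariant after each update, and relates the changing tree to the sweep. We replace these steps by a reduction of the problem to itself. The data form a sparse matrix, and one formula turns it into a matrix of about half the width. Correctness is one identity (Lemma 2.1). The cost follows because no row ever has more than two nonzero entries (Lemma 2.2). The only outside result used is that mergesort takes $O(N\log N)$ time and linear memory.

Several ingredients are familiar. A best prefix never stops just before a positive term or just after a negative one, as in the maximum subarray problem [8]. Eliminating every second index is the pattern of cyclic reduction [9]. Our rounds implicitly take maxima over the same dyadic blocks as the tree, and storing differences of such maxima is programming folklore. We have not found the reduction below in the literature. The contribution is this proof; the bounds are those of [1].

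### 1.2 Bivariate Kolmogorov statistics

We treat the general weighted problem, formula (9) of [1]. Given $N\ge1$ real triples $(x_i,y_i,v_i)$, put

$$F(a,b)=\sum_{i:\ x_i<a,\ y_i<b}v_i,\qquad D=\sup_{a,b}|F(a,b)|. \tag{1}$$

For two samples of sizes $n$ and $n'$, give their points the weights $1/n$ and $-1/n'$ respectively. Then $D$ is the two-sample statistic.

It suffices to evaluate $D^+=\sup F$, because $D$ is the larger of the values of $D^+$ for the weights $v_i$ and $-v_i$.

Number the points so that $y_1\le\dots\le y_N$, and set

$$k_i=\#\{l:x_l\le x_i\},\qquad T=\{0,N\}\cup\{t:1\le t<N,\ y_t<y_{t+1}\}.$$

All our matrices have rows numbered from $1$ and columns $0,1,2,\dots$, with finitely many nonzero entries. The **data matrix** $V$ has $v_i$ in position $(i,k_i)$ and zeros elsewhere. The **prefix sums** of a matrix $W$ are

$$P_W(t,c)=\sum_{i\le t}\sum_{j\le c}W_{ij}.$$

**Lemma 1.1.** $D^+=\max_{t\in T}\max_{0\le c\le N}P_V(t,c)$.

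*Proof.* The sets $\{i:y_i<b\}$ for real $b$ are exactly the sets $\{i:i\le t\}$ for $t\in T$. The sets $\{i:x_i<a\}$ for real $a$ are exactly the sets $\{i:k_i\le c\}$ for $0\le c\le N$. So both sides maximize over the same sums. □

## 2 Evaluating maxima of prefix sums by halving

### 2.1 Halving a matrix

Write $z^+=\max(z,0)$. For a matrix $W$, define the running column sums and the increments of their positive parts:

$$s_{ij}=W_{1j}+\dots+W_{ij},\qquad s_{0j}=0,\qquad d_{ij}=s_{ij}^+-s_{i-1,j}^+.$$

The **halved matrix** $W'$ is obtained by the following rule.

> Within row $i$, send the part $d_{ij}$ of each entry $W_{ij}$ to column $\lfloor j/2\rfloor$, and the rest, $W_{ij}-d_{ij}$, to column $\lceil j/2\rceil$. Add up the parts that arrive at the same place.

**Lemma 2.1.** *For all $t$ and $c$,*

$$P_{W'}(t,c)=\max\{P_W(t,2c),\,P_W(t,2c+1)\}. \tag{2}$$

*Proof.* Columns $0,\dots,c$ of $W'$ receive all of columns $0,\dots,2c$ of $W$, the parts $d_{i,2c+1}$, and nothing else. The sum of these parts over $i\le t$ telescopes, so

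$$P_{W'}(t,c)=P_W(t,2c)+s_{t,2c+1}^+.$$

Since $P_W(t,2c+1)=P_W(t,2c)+s_{t,2c+1}$, this is (2). □

### 2.2 Keeping the rows short

**Lemma 2.2.** *If a row of $W$ vanishes outside two adjacent columns, then so does the same row of $W'$.*

*Proof.* A zero entry has $d_{ij}=0$ and sends nothing. Entries in columns $k$ and $k+1$ are sent to columns between $\lfloor k/2\rfloor$ and $\lceil (k+1)/2\rceil=\lfloor k/2\rfloor+1$. □

### 2.3 Algorithm for the bivariate statistic

Let $h$ be the least integer with $2^h>N$.

> **Data:** real triples $(x_i,y_i,v_i)$, $i=1,\dots,N$
>
> **Result:** $D^+$
>
> 1. Sort by each coordinate to obtain $V$ and $T$.
> 2. Halve $V$ a total of $h$ times, and call the result $U$.
> 3. Return the largest of the sums $\sum_{i\le t}U_{i0}$, $t\in T$.

**Algorithm 1:** Evaluation of $D^+$. Each row is stored as the list of its nonzero entries with their columns.

**Theorem 2.3.** *For any $N$ real triples, ties allowed, Algorithm 1 returns $D^+$. With arithmetic and comparisons at unit cost, two runs of it evaluate (1) exactly in $O(N\log N)$ worst-case time and $O(N)$ memory.*

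*Proof.* Applying (2) $h$ times gives, for every $t$,

$$\sum_{i\le t}U_{i0}=P_U(t,0)=\max_{0\le c<2^h}P_V(t,c)=\max_{0\le c\le N}P_V(t,c). \tag{3}$$

The last equality holds because $V$ vanishes beyond column $N$. By Lemma 1.1 the output is $D^+$.

By Lemma 2.2, every matrix that occurs has at most $2N$ nonzero entries, and halving never increases a column index. One halving is therefore a single pass over these entries in row order, with the running column sums in an array $s[0..N]$. It takes $O(N)$ time and memory, and the old matrix is then discarded. Step 2 consists of $h=O(\log N)$ such passes, Step 1 takes $O(N\log N)$ time and $O(N)$ memory, and Step 3 is one scan. □

### 2.4 Updates and the sweep

The proof of the main result is complete. In [1] that result is phrased as the correctness of a particular sweep, which uses a tree for removals and maximum queries. Identity (3) also gives these operations, at the same costs, without the tree.

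**Corollary 2.4.** *Fix $N$ real keys, with all weights initially zero. In the same cost model, after $O(N\log N)$ preparation and with $O(N)$ memory, one can add any real number to the weight at a key in $O(\log N)$ time, and read the largest absolute prefix sum in key order in $O(1)$ time. Equal keys share one weight.*

*Proof.* Regard each update as a new row of $V$, finding its column by binary search in the sorted keys. Lemmas 2.1 and 2.2, and hence (3), hold for any number of rows. Halving a row needs only that row and the column sums of the earlier rows. So keep one array of column sums for each of the $h$ rounds, and pass each new row through all the rounds on arrival, in $O(h)$ time.

By (3), the running total of the final entries in column $0$ is the current largest prefix sum, the empty one included. A second copy with opposite signs handles absolute values. After $r$ halvings the column indices are at most $2^{h-r}$, so the arrays have total length $\sum_{r<h}(2^{h-r}+1)=O(N)$. □

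For the sweep of [1], add every $v_i$ at the key $x_i$. Then remove the points in order of decreasing $y_i$ by adding $-v_i$, and take a reading before each group of equal $y_i$. The readings are $\max_c|P_V(t,c)|$ for $t\in T\setminus\{0\}$. Since $P_V(0,c)=0$, their maximum is $D$, by Lemma 1.1 applied with both signs.

Here we read the pseudocode of [1] as it is evidently intended: a query returns an absolute maximum, and points with equal $y$ are removed together. Its printed tie test is off by one index, and can give $1$ instead of $0$ for two identical one-point samples.

## 3 Implementation

One halving, written out in full, is the following loop.

```
s[0..N] ← 0;  W' ← N empty rows
for i = 1, ..., N:
    for each entry w of row i of W, in column j:
        d ← max(s[j] + w, 0) − max(s[j], 0)
        s[j] ← s[j] + w
        add d     to W'[i, floor(j/2)]
        add w − d to W'[i, ceil(j/2)]
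```

As an example, take the triples $(1,1,-1)$, $(3,2,3)$, $(2,3,-1)$. Here $h=2$, and with trailing zero columns omitted the two rounds are

$$\begin{pmatrix}0&-1&0&0\\0&0&0&3\\0&0&-1&0\end{pmatrix}\to\begin{pmatrix}0&-1\\0&3\\0&-1\end{pmatrix}\to\begin{pmatrix}0&-1\\2&1\\-1&0\end{pmatrix}.$$

The running sums of column $0$ are $0,2,1$, so $D^+=2$.

For two samples one can use the integer weights $n'$ and $-n$ and divide by $nn'$ at the end, so the rounds involve no rounding error. When $n=n'$, the weights $\pm1$ suffice, with a final division by $n$. In that case $d$ is always $0$ or $w$, and no entry is ever split. Each round then just replaces every rank $k_i$ by $k_i/2$, rounded down or up. We report no software experiments.
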